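# OPTIMAL RATES OF CONVERGENCE TO BAYES RISK AT A FIXED PRIOR: GAPS IN THE MARGIN EXPONENT

Claude

*Autonomous unpublished manuscript*

Consider two-class discrimination with known prior probabilities, densities of smoothness $p$ on $\mathbb R^d$, and $N$ training observations per class. Excess risk is measured on a compact set where the densities are bounded below. Marron (1983) showed that, after averaging over priors, the optimal rate is $N^{-2p/(2p+d)}$. Here the prior is held fixed, and a margin condition with exponent $\alpha\in(0,1]$ is assumed instead. For all $d$, $p$ and $\alpha$, if the constant defining the class is large enough, the minimax risk is $N^{-(1+\alpha^*)p/(2p+d)+o(1)}$. The number $\alpha^*$ equals $\alpha$ on an explicit set, which is all of $(0,1]$ when $d\ge4$. Elsewhere it is a step function whose values are log canonical thresholds. In particular, for $p\ge7$, the exponent of the averaged problem is recovered exactly when $\alpha>1/2$, $\alpha>5/6$ and $\alpha>41/42$ in dimensions one, two and three respectively. In higher dimensions it is recovered only at $\alpha=1$.

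*AMS 2020 subject classifications.* 62H30, 62G20, 14B05.

*Key words and phrases.* Nonparametric classification, optimal rates, margin condition, log canonical threshold.

## 1. Introduction.

Two populations have unknown densities $\mathbf f=(f_1,f_2)$ on $\mathbb R^d$ and known prior probabilities $\pi_1,\pi_2>0$. Independent samples of size $N$ are drawn from each. A rule $\hat\theta_N$ uses them to guess the origin of a new observation $\mathbf X$, under 0-1 loss. Put

$$g=\pi_1f_1-\pi_2f_2,\qquad \bar f=\pi_1f_1+\pi_2f_2 .$$

The Bayes rule $\hat\theta_B$ decides by the sign of $g$. On a compact set $\mathscr C$ with nonempty interior, the expected integrated excess risk is

$$\mathscr E(\hat\theta_N,\mathbf f)=\int_{\mathscr C}\frac{|g(x)|}{\bar f(x)}\,P_{\mathbf f}[\hat\theta_N(x)\ne\hat\theta_B(x)]\,dx .$$

Write $p=m+\beta$, with $m\ge0$ an integer and $\beta\in(0,1]$. As in Marron (1983), each density is assumed to satisfy:

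i) $f_k\le M$ on $\mathbb R^d$;

ii) $f_k\ge1/M$ on $\mathscr C$;

iii) its derivatives of order $m$ are Hölder continuous with exponent $\beta$ and constant $M$.

Throughout,

$$h=N^{-1/(2p+d)},\qquad \delta=h^p .$$

Marron proved that the excess risk averaged over priors has optimal order $\delta^2$, in probability. His Section 3 explains the averaging. When $d=1$, a zero of $g$ of order $j$ suggests the slower rate $\delta^{1+1/j}$, and he judged that a theorem accounting for orders of zeros would be impractical in the general multivariate problem. This paper gives such a theorem for two classes in every dimension.

The usual way to limit the flatness of $g$ is now the margin condition of Mammen and Tsybakov (1999):

iv) $P_{\mathbf f}[\,0<|g(\mathbf X)|/\bar f(\mathbf X)\le t\,]\le Mt^\alpha$ for all $t>0$.

For $\alpha\in(0,1]$, let $\mathscr F_\alpha$ be the class of pairs satisfying i)–iv). Transversal crossing of the weighted densities, as in Hall and Kang (2005), corresponds to $\alpha=1$.

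The closest earlier result is that of Audibert and Tsybakov (2007, Theorems 3.3 and 3.5). In a related model with a smooth posterior probability, they show that the rate $\delta^{1+\alpha}$ is achievable, and that it is optimal if $\alpha p\le d$. Their bound leaves open the range $d/p<\alpha\le1$, which is where zeros of finite order matter.

In that range the answer depends on the dimension. For $d\ge4$, the rate $\delta^{1+\alpha}$ is optimal over $\mathscr F_\alpha$ for every $p$. For $d\le3$ and $p$ large enough, there are whole intervals of $\alpha$ on which it can be improved by a power of $N$. The optimal exponent is identified below in all cases. The case $d=1$ is elementary and confirms Marron's calculation. Most of the work concerns $d=2$ and $d=3$.

Achievability rests on a uniform estimate for the volume of $\{|g|\le t\}$. For analytic functions, such estimates are stable under perturbation in two real variables (Karpushkin, 1986; Phong, Stein and Sturm, 1999) and in any number of complex variables (Demailly and Kollár, 2001). Stability can fail in three real variables (Varchenko, 1976), although Phong, Stein and Sturm prove it for exponents below $2/j$ at a zero of order $j$. Two further steps are needed here. One is stability at triple zeros in three variables, for exponents beyond that range. The other is a passage from polynomials to functions of smoothness $p$ with no loss in the exponent.

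## 2. Main theorems.

For a real polynomial $P$ on $\mathbb R^d$, let

$$e(P)=\sup\{s\in[0,1]:|P|^{-s}\text{ is integrable near }0\}.$$

This is the real log canonical threshold, truncated at 1. In one variable it equals $1/j$ at a zero of order $j$. Call $P$ *admissible* if, for some $\varepsilon>0$,

$$\operatorname{vol}\{|x|<\varepsilon:|P(x)|\le t\}=O(t^\alpha)\qquad(t\to0).$$

Admissibility implies $e(P)\ge\alpha$, and it follows from $e(P)>\alpha$. Define

$$I_1=\Big(0,\frac1p\Big],\qquad I_2=\bigcup_{j\ge2}\Big[\frac1j,\frac1j+\frac1p\Big],\qquad I_3=\Big(0,\frac34+\frac1p\Big]\cup\Big[\frac56,\frac56+\frac1p\Big],$$

and $I_d=(0,1]$ for $d\ge4$. Finally, set

$$\alpha^*=\begin{cases}\alpha,&\alpha\in I_d,\\ \inf\{e(P):P\text{ admissible}\},&\alpha\notin I_d.\end{cases}\tag{2.1}$$

It will be seen that the infimum is attained and takes only finitely many values for given $d$ and $p$.

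**THEOREM 1.** *There is a rule $\hat\theta_N$, not depending on $\alpha$, such that for every $s<\alpha^*$,*

$$\sup_{\mathbf f\in\mathscr F_\alpha}\mathscr E(\hat\theta_N,\mathbf f)=O(\delta^{1+s}).$$

*The same holds for $s=\alpha$, and for $s=\alpha^*$ when $d=1$.*

**THEOREM 2.** *Suppose $M$ exceeds a constant depending on $d,p,\alpha,\pi_1$ and $\mathscr C$. Then there is a $c>0$ such that, for all large $N$ and every rule $\hat\theta_N$,*

$$\sup_{\mathbf f\in\mathscr F_\alpha}\mathscr E(\hat\theta_N,\mathbf f)\ge c\,\delta^{1+\alpha^*}.$$

For such $M$, then, Marron's exponent survives the removal of averaging precisely when $\alpha^*=1$.

**THEOREM 3.** *Let $\alpha<1$. For $d\ge4$, $\alpha^*<1$. For $d\le3$, $\alpha^*=1$ if and only if $\alpha>\tau_d$, where*

$$\tau_1=\max\Big(\frac12,\frac1p\Big),\qquad \tau_2=\max\Big(\frac56,\frac12+\frac1p\Big),\qquad \tau_3=\max\Big(\frac{41}{42},\frac56+\frac1p\Big).$$

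*If $d=2$ and $\alpha>1/2+1/p$, then $\alpha^*=1/2+1/k$, where $k=\lfloor(\alpha-1/2)^{-1}\rfloor$.*

The theorems are proved in Sections 4, 5 and 6.

**REMARK 2.1.** As an illustration, let $d=2$ and $p=6$. Then $\alpha^*=\alpha$ for $\alpha\le2/3$. Above $2/3$, $\alpha^*$ is found by rounding $\alpha$ up to the next of $7/10$, $3/4$, $5/6$ and $1$.

**REMARK 2.2.** The endpoint $s=\alpha^*$ cannot always be included in Theorem 1. For $d=2,3$, the polynomial $x_1x_2$ is admissible for every $\alpha<1$. Lemma 5.1 then gives a lower bound of order $\delta^2\log(1/\delta)$ for large $M$. The exact subpolynomial factors in these dimensions are not determined here.

**REMARK 2.3.** Condition iv) concerns the whole distribution of $\mathbf X$, and so it controls $g$ on a neighborhood of $\mathscr C$. Theorem 1 uses this. No improvement is claimed for risk incurred at the edge of the support, which the model of Audibert and Tsybakov includes.

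## 3. Motivation for the form of $\alpha^*$.

Since $g$ can be estimated to accuracy $\delta$, the risk should be about $\delta\operatorname{vol}\{|g|\le\delta\}$. The rate $\delta^{1+\alpha}$ should therefore be optimal when some smooth function obeys the margin condition and saturates it at $t=\delta$. Two ways of arranging this are given below. The volume calculations are used in the later proofs. From here on, $\lesssim$ and $\asymp$ hide constants that depend only on fixed parameters.

First let $Q$ be a sum of terms $x_i^{a_i}$ or $|x_i|^{a_i}$ in distinct variables, with $a=\sum1/a_i<1$. In those variables $Q$ is $C^1$ and has no critical point other than $0$. Hence $\{|Q|\le t\}$ occupies volume $\lesssim\min(1,t)$ in the shell $1/2<\max|x_i|^{a_i}\le1$. By scaling, its total volume near $0$ is $\lesssim\sum_{l\ge0}2^{-la}\min(1,2^lt)\lesssim t^a$. It also contains a box with sides of order $t^{1/a_i}$. Thus, on any ball about $0$,

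$$\operatorname{vol}\{|Q|\le t\}\asymp t^a\qquad(0<t\le1).\tag{3.1}$$

The function $|x|^b$ has smoothness $p$ when $b\ge p$. So the functions

$$|x_1|^b,\qquad x_1^j+|x_2|^b\quad(j\ge2),\qquad x_1^2+x_2^j+|x_3|^b\quad(j=3,4)\tag{3.2}$$

realize every exponent below 1 in $I_1$, in $I_2$ and in $I_3\cap[3/4,1)$, respectively. At a left endpoint the last term is omitted.

Next let $d\ge3$, $j\ge2$ and $1/j<\alpha\le d/(2j)$. Consider a function which vanishes on a shrinking sphere:

$$Q(x)=(|x|^2-R^2)^j,\qquad R^{d-2}=\delta^{\alpha-1/j}.\tag{3.3}$$

Here $R\to0$ and $\delta\le R^{2j}$. The volume of $\{|Q|\le t\}$ is of order $R^{d-2}t^{1/j}$ for $t\le R^{2j}$, and of order $t^{d/(2j)}$ for $R^{2j}\le t\le1$. Therefore, on any fixed ball about $0$ and for large $N$,

$$\operatorname{vol}\{|Q|\le\delta\}\asymp\delta^\alpha,\qquad \operatorname{vol}\{|Q|\le t\}\lesssim t^\alpha\quad(t\ge\delta).\tag{3.4}$$

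The intervals $(1/j,d/(2j)]$ cover $(0,3/4]$ when $d=3$, and cover $(0,1]$ when $d\ge4$.

These two families account for $I_d$. Theorem 1 says that, outside $I_d$, no family of smooth functions has a worse exponent than a single fixed polynomial.

## 4. Proof of Theorem 1.

Estimate each density with bandwidth $h$, using a bounded, compactly supported kernel of integral 1 whose moments of orders $1,\dots,m$ vanish. Let $\hat\theta_N$ decide by the sign of $\hat g=\pi_1\hat f_1-\pi_2\hat f_2$. The bias is $O(h^p)$ and the fourth central moment is $O((Nh^d)^{-2})$, so $E|\hat g(x)-g(x)|^4\lesssim\delta^4$. By Markov's inequality,

$$\mathscr E(\hat\theta_N,\mathbf f)\lesssim\int_{\mathscr C}|g|\min(1,\delta^4/|g|^4)\,dx .$$

Summation over dyadic values of $|g|$ bounds this by $O(\delta^{1+s})$, provided that, uniformly over $\mathscr F_\alpha$,

$$\operatorname{vol}\{x\in\mathscr C:0<|g(x)|\le t\}\lesssim t^s.\tag{4.1}$$

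Condition iv) gives (4.1) for $s\le\alpha$. It remains to treat $\alpha<1$ with $\alpha\notin I_d$. Then $d\le3$, and inspection of $I_d$ shows that $\alpha p>d$.

Let $\|u\|_p$ be the largest of the supremum norms of the derivatives of $u$ up to order $m$ and the Hölder constants of those of order $m$. Conditions i) and iii) bound $\|f_k\|_p$. Hence $\mathscr C$ is covered by finitely many fixed closed balls $B$ such that $\bar f\ge1/(2M)$ on each doubled ball $2B$. There, $\operatorname{vol}\{0<|g|\le t\}\lesssim t^\alpha$.

On each $2B$, either $g\equiv0$ or the zero set of $g$ is null. To see this, put $\rho(x)=\max_{l\le m}\|D^lg(x)\|^{1/(p-l)}$. This continuous function vanishes almost everywhere on $\{g=0\}$. If neither alternative held, it would take arbitrarily small positive values in $2B$. By Taylor's theorem, $\rho>0$ and $|g|\lesssim\rho(x)^p$ on a ball about $x$ of radius comparable to $\rho(x)$. This gives $\rho(x)^d\lesssim\rho(x)^{p\alpha}$, contradicting $\alpha p>d$.

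It therefore suffices to consider, for a fixed $H$, the class

$$\mathscr G=\big\{g:\ \|g\|_p\le H,\ \ \operatorname{vol}\{x\in2B:|g(x)|\le t\}\le Ht^\alpha\text{ for all }t>0\big\}.$$

**LEMMA 4.1.** *Let $d\in\{2,3\}$, $\alpha<1$ and $\alpha\notin I_d$. Then the infimum in (2.1) is attained by a polynomial of degree at most $m$, and for each $s<\alpha^*$,*

$$\sup_{g\in\mathscr G}\int_B|g|^{-s}<\infty .$$

By Markov's inequality, this yields (4.1) for $d=2,3$. Four auxiliary lemmas are needed. The first is a standard interpolation estimate, which also settles $d=1$.

**LEMMA 4.2.** *Let $n\ge1$ be an integer and $n<q\le n+1$. Suppose $|v^{(n)}(x)-v^{(n)}(y)|\le H|x-y|^{q-n}$ on a compact interval $J$. Let $K=\{x\in J:|v(x)|<\lambda\}$, and assume*

$$\operatorname{vol}K<\min\{\operatorname{vol}J,(\lambda/2H)^{1/q}\}.$$

*Then $\operatorname{vol}\{x\in J:|v(x)|\le t\}\lesssim(t/\lambda)^{1/n}\operatorname{vol}K$ for $t<\lambda$. Consequently $\int_K|v|^{-s}\lesssim\lambda^{-s}\operatorname{vol}K$ for $0<s<1/n$.*

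**PROOF.** Take a component of $K$, of length $\ell$. Since $K\ne J$, the supremum of $|v|$ on it is $\lambda$. Suppose $\{|v|\le t\}$ has measure $a>0$ in this component. Choose $n+1$ points of that set, spaced at least $a/n$ apart, and let $L$ be the polynomial of degree at most $n$ interpolating $v$ at them.

On the component, $|L|\le(n+1)(n\ell/a)^nt$. By Rolle's theorem, each derivative of $v-L$ of order at most $n$ has a zero there, so $|v-L|\le H\ell^q\le\lambda/2$. Hence $a\lesssim(t/\lambda)^{1/n}\ell$. Sum over the components. ∎

If $d=1$, then $\alpha^*=1/n$ with $n=\lfloor1/\alpha\rfloor$, attained by $x^n$. Also $q=\min(p,n+1)>1/\alpha$. So Lemma 4.2 applies on $B$ to every $g\in\mathscr G$ with one small $\lambda$, and gives (4.1) with $s=\alpha^*$.

The next two lemmas concern polynomials. Define

$$e_{\mathbb C}(P)=\sup\{s\in[0,1]:|P|^{-2s}\text{ is integrable near }0\in\mathbb C^d\}.$$

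The following published facts are used.

(a) If $F_1,\dots,F_k$ are real analytic and $\prod|F_i|^{-2s_i}$ is integrable on a complex neighborhood of a real point, then $\prod|F_i|^{-s_i}$ is integrable on a real neighborhood. If $e(P)<1$, then $\operatorname{vol}\{|P|\le t\}\gtrsim t^{e(P)}$ as $t\to0$, on any ball about $0$. Both follow from resolution of singularities over $\mathbb R$; see Arnold, Gusein-Zade and Varchenko (1988, Chapter 7).

(b) If $s<e_{\mathbb C}(P)$, there is a complex neighborhood $\Omega$ of $0$ such that $\int_\Omega|P'|^{-2s}$ is bounded as $P'$ ranges over complex polynomials of bounded degree near $P$ (Demailly and Kollár, 2001, Theorem 0.2).

(c) On polynomials of bounded degree, $e_{\mathbb C}$ takes finitely many values (see Kollár, 2008, paragraph 21).

(d) Let $\Pi$ be a proper birational morphism from a smooth variety to $\mathbb C^d$, and let $s>0$ be rational. The points of $\Pi^{-1}(0)$ near which $|P\circ\Pi|^{-2s}|\operatorname{Jac}\Pi|^2$ is not integrable form a connected, closed algebraic set. This is the Kollár–Shokurov connectedness theorem (Kollár and Mori, 1998, Theorem 5.48), applied on a log resolution dominating $\Pi$.

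For $d=2$, Lemmas 4.3 and 4.4 are essentially known; see the papers cited in Section 1 and Collins (2018).

**LEMMA 4.3.** *Let $P$ be a nonzero real polynomial. If $d=2$, or if $d=3$ and $e(P)>3/4$, then $e(P)=e_{\mathbb C}(P)$.*

**PROOF.** By (a), $e\ge e_{\mathbb C}$. For the converse, first let $d=3$, and fix a rational $s\in(3/4,e(P))$. The order of $P$ at $0$ is at most 3, because $|x|^{-4s}$ is not integrable. Orders 0 and 1 are trivial.

Otherwise make a real linear change to coordinates $(x,y)\in\mathbb R\times\mathbb R^2$, and apply the Weierstrass preparation theorem. Up to a unit, and a translation of $x$ depending on $y$, $P$ becomes

$$F=x^2+b(y)\qquad\text{or}\qquad F=x^3+a(y)x+b(y),$$

with $a,b$ real analytic and vanishing at $0$. In the quadratic case put $\Phi=|b|^{1/2-s}$. In the cubic case put

$$\Delta=4a^3+27b^2,\qquad \rho=\max(|a|^{1/2},|b|^{1/3}),\qquad \Phi=|\Delta|^{1/2-s}\rho^{3s-2}.$$

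It is claimed that, for small $y$,

$$\int_{\mathbb C}|F|^{-2s}dx\lesssim\Phi(y)^2\quad(y\text{ complex}),\qquad \int_{-\varepsilon}^{\varepsilon}|F|^{-s}dx\gtrsim\Phi(y)\quad(y\text{ real}).\tag{4.2}$$

For the quadratic this follows by scaling. For the cubic, the roots have diameter of order $\rho$. If $\sigma$ is their least separation, then $|\Delta|\asymp\sigma^2\rho^4$, so $\Phi\asymp\sigma^{1-2s}\rho^{-s}$. The region near the closest pair contributes $O(\rho^{-2s}\sigma^{2-4s})$ to the complex integral. The rest contributes $O(\rho^{2-6s})$, which is no larger in order.

For real $y$, the closest pair either contains a real root or is a conjugate pair. In both cases $|F|\lesssim\sigma^2\rho$ on a real interval of length $\sigma$. This proves (4.2). A multiple root makes the real integral infinite, so the discriminant does not vanish identically. By (4.2), $\Phi$ is integrable near $0\in\mathbb R^2$.

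Blow up real points and conjugate pairs of points over $0\in\mathbb C^2$, to obtain $\mu:W\to\mathbb C^2$. Continue until the Jacobian, the discriminant and, in the cubic case, the ideal $(a^3,b^2)$ are simultaneously monomial. After blowing up any real crossing of two conjugate branches, real coordinates can be used at each real point of $\mu^{-1}(0)$. In such coordinates,

$$(\Phi\circ\mu)\,|\operatorname{Jac}\mu|\asymp|w_1|^{b_1}|w_2|^{b_2}.$$

Real integrability forces $b_1,b_2>-1$. The square of this function is then integrable on a complex neighborhood.

Apply (d) to $\Pi=\mathrm{id}\times\mu$, and call the resulting set $\mathscr N\subset\{0\}\times\mu^{-1}(0)$. By (4.2) and the last paragraph, $\mathscr N$ contains no real point.

On the other hand, $\mathscr N$ is connected and invariant under conjugation, and $\mu^{-1}(0)$ is a point or a tree of projective lines. If $\mathscr N$ is a single point, that point is real. If it is larger, it is a subtree, and conjugation fixes a vertex or an edge of that subtree. A fixed edge is a real intersection point. A fixed vertex is a line created by blowing up a real point, and so has real points. Therefore $\mathscr N$ is empty, and $s\le e_{\mathbb C}(P)$.

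For $d=2$, use the same argument without the variable $x$, taking $\Phi=|P|^{-s}$ for any rational $s\in(0,e(P))$. ∎

**LEMMA 4.4.** *Let $P$ be a real polynomial of degree at most $m$, and let $0<s<e_{\mathbb C}(P)$. There is a real cube $D$ centered at $0$ such that $\int_D|P'|^{-s}$ is bounded over real $P'$ of degree at most $m$ near $P$.*

**PROOF.** Choose $s<s_1<s_2<s_3<e_{\mathbb C}(P)$, with $s_2$ rational. Take $\Omega$ from (b) for $s_3$, and a closed real cube $D\subset\Omega$ of side at most 1. Write $S(P',t)=D\cap\{|P'|\le t\}$. It suffices to show that $\operatorname{vol}S(P',t)\le t^{s_1}$ for all $(P',t)$ near $(P,0)$ with $t>0$. Suppose this fails.

Volume is first replaced by a semialgebraic condition. Call a subset of $\mathbb R$ $(a_1)$-thick if it contains an interval of length $a_1$. Call a subset of $\mathbb R^d$ $(a_1,\dots,a_d)$-thick if the set of $(x_2,\dots,x_d)$ with $(a_1)$-thick fiber is $(a_2,\dots,a_d)$-thick. Such a set has volume at least $\prod a_i$.

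Conversely, a semialgebraic subset of $D$ of bounded complexity and volume $V$ is thick for some $a_i$ with $\prod a_i\gtrsim V/\log^d(2/V)$. Indeed, discard the fibers of measure below $V/2$, and sort the rest into $O(\log(2/V))$ dyadic classes by measure. One class carries volume $\gtrsim V/\log(2/V)$. Each fiber has boundedly many components, so it contains an interval comparable to its measure. Now repeat in the remaining variables.

Hence $(P,0)$ is in the closure of the semialgebraic set of those $(P',t)$, $t>0$, for which $S(P',t)$ is thick with $\prod a_i\ge t^{s_2}$. Curve selection gives an analytic arc $(P_\tau,t(\tau))$ starting at $(P,0)$ and lying in this set for $\tau>0$. Since $t(\tau)\lesssim\tau$,

$$\int_D|P_\tau|^{-s_3}\ge t(\tau)^{s_2-s_3}\gtrsim\tau^{s_2-s_3}.$$

Put $b=1-(s_3-s_2)<1$. Then $|P_\tau(x)|^{-s_3}|\tau|^{-b}$ is not integrable on any real neighborhood of $D\times\{0\}$. By (b), its square is integrable on a complex neighborhood. This contradicts (a). ∎

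For the rest of the section, assume the hypotheses of Lemma 4.1. Since $\alpha\notin I_d$, there is an integer $n\ge1$, equal to 2 or 3 when $d=3$, such that

$$\frac{d-2}2+\frac1{n+1}+\frac1p<\alpha<\frac{d-2}2+\frac1n .$$

In particular $p>n(n+1)$. So $m\ge n+1$, and $m\ge4$ when $d=3$. Fix $\gamma$ and $s$ with

$$\frac{d-2}2+\frac1{n+1}<\gamma<\alpha-\frac1p,\qquad \alpha<s<\frac{d-2}2+\frac1n.\tag{4.3}$$

The next lemma will be applied to restrictions of $g$ to hyperplanes. It says that if one sublevel set is small, then lower levels add only a constant factor to the integral. The decomposition used for $d=3$ follows an idea of Fefferman and Phong (1978).

**LEMMA 4.5.** *Let $u$ be a function on $\mathbb R^{d-1}$ with $\|u\|_p\le H$. Let $r$ be smaller than a suitable constant, and put $\lambda=r^p$. If $\operatorname{vol}\{x\in B(x_0,2r):|u(x)|\le\lambda\}<\lambda^\gamma$, then*

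$$\int_{B(x_0,r)}|u|^{-s}\lesssim\int_{B(x_0,2r)}(|u|+\lambda)^{-s}.$$

**PROOF.** For $d=2$ this is Lemma 4.2 with $q=n+1$, since $\gamma>1/(n+1)>1/p$.

Let $d=3$. Small constants $c_0,\kappa,\varepsilon$, depending only on $H$, will be used. Only the integral over $S=B(x_0,r)\cap\{|u|<\varepsilon\lambda\}$ needs attention. Put

$$\rho(x)=|\nabla u(x)|^{1/2}+\|D^2u(x)\|.$$

If $x\in S$ and $\rho(x)\lesssim\lambda^{1/3}$, then $|u|\le\lambda$ on a disc about $x$ of area $\gtrsim\lambda^{2/3}$. As $\gamma>2/3$, this is impossible for small $r$. Thus $\lambda/\rho^3\to0$ uniformly on $S$ as $r\to0$.

By Taylor's theorem, $\rho$ changes by at most a factor 2 on $B(x,c_0\rho(x))$. Vitali's lemma therefore gives points $x_i\in S$, with radii $R_i=\min(c_0\rho(x_i),r)$, such that the discs $B(x_i,\kappa R_i)$ cover $S$ and the discs $B(x_i,R_i)$ have bounded overlap.

Fix $i$, write $\rho=\rho(x_i)$, and set

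$$w(z)=\rho^{-3}u(x_i+\rho z),\qquad \Lambda=\lambda/\rho^3,\qquad \ell=R_i/\rho,\qquad J=[-\kappa\ell,\kappa\ell].$$

The derivatives of $w$ of orders 1 to 4 are bounded on $B(0,c_0)$. After a rotation, either $|\partial_1w|\ge1/8$ throughout that disc, or $|\partial_1^2w|\ge1/4$ throughout it. Let $A$ be the area of $B(0,\ell)\cap\{|w|\le\Lambda\}$. Since $\rho\lesssim1$, $\gamma>2/3$ and $p>4$,

$$A\le\lambda^\gamma\rho^{-2}\lesssim\Lambda^\gamma,\qquad \Lambda^{1/4}=o(\ell).\tag{4.4}$$

By rescaling and summing over $i$, it is enough to prove

$$\int_{J^2\cap\{|w|<\varepsilon\Lambda\}}|w|^{-s}\lesssim\Lambda^{-s}A.\tag{4.5}$$

For $y\in J$, let $a(y)$ be the measure of $\{x\in J:|w(x,y)|<\varepsilon\Lambda\}$. There is a constant $c_1$, depending only on $H$, such that Lemma 4.2 applies to $w(\cdot,y)$, with indices 1 and 2 in place of $n$ and $q$, whenever $a(y)<c_1(\varepsilon\Lambda)^{1/2}$. These lines contribute $O(\Lambda^{-s}A)$ to (4.5). Let $Y$ be the set of remaining $y$. If $|\partial_1w|\ge1/8$, then $a(y)\le16\varepsilon\Lambda$, and $Y$ is empty.

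Suppose then that $|\partial_1^2w|\ge1/4$ and that $Y$ is not empty. For $y\in Y$, the set measured by $a(y)$ consists of at most two intervals. The mean value theorem gives a point of it where

$$|w|<\varepsilon\Lambda,\qquad |\partial_1w|\le4(\varepsilon\Lambda)^{1/2}/c_1.\tag{4.6}$$

Hence $|\partial_1w|\le C\kappa\ell$ on $J^2$ for small $r$, with $C$ depending only on $H$. For small $\kappa$, the equation $\partial_1w(\phi(y),y)=0$ therefore has a solution with $|\phi(y)|\le\ell/4$ for every $y\in J$.

Put $G(y)=w(\phi(y),y)$. The function $\phi$ has three bounded derivatives, and $G'(y)=\partial_2w(\phi(y),y)$, so $G$ has four. Also

$$|w(x,y)-G(y)|\asymp(x-\phi(y))^2.\tag{4.7}$$

By (4.6) and (4.7), a small choice of $\varepsilon$ ensures that $Y\subset K=\{y\in J:|G(y)|<\Lambda/2\}$.

By (4.7), each $y\in K$ contributes a segment of length $\gtrsim\Lambda^{1/2}$ to the area $A$. So (4.3) and (4.4) give

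$$\operatorname{vol}K\lesssim\Lambda^{-1/2}A=o(\Lambda^{1/(n+1)}),$$

which is also $o(\ell)$ because $n\le3$. Thus Lemma 4.2 applies to $G$, with exponent $s-1/2<1/n$.

The substitution $\zeta=\operatorname{sgn}(x-\phi(y))\,|w-G|^{1/2}$ is bi-Lipschitz in $x$. Since $1/2<s<1$, one has $\int_{\mathbb R}|G\pm\zeta^2|^{-s}d\zeta\lesssim|G|^{1/2-s}$. Therefore

$$\int_Y\int_J|w|^{-s}\,dx\,dy\lesssim\int_K|G|^{1/2-s}\lesssim\Lambda^{1/2-s}\operatorname{vol}K\lesssim\Lambda^{-s}A .$$

This proves (4.5). ∎

**PROOF OF LEMMA 4.1.** The plan is to show that the points where Lemma 4.5 cannot be used occupy very few balls at each scale. Counting by means of local polynomial approximation goes back to Yomdin (1983).

Let $\alpha_m$ be the infimum of $e(P)$ over admissible $P$ of degree at most $m$. By Lemma 4.3 and (c), it is attained and belongs to a finite set depending only on $d$ and $m$. Moreover $\alpha_m\le(d-2)/2+1/n$, as is shown by $x_1^n$ when $d=2$, and by $x_1$ or $x_1^2+x_2^3$ when $d=3$.

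It suffices to prove the integral bound for $s<\alpha_m$. Indeed, applying that bound to a cutoff of an arbitrary admissible $P$ gives $e(P)\ge\alpha_m$, whence $\alpha_m=\alpha^*$. The bound is immediate for $s<\alpha$. So assume $\alpha<s<\alpha_m$, in which case (4.3) holds.

For a function $u$ on $\mathbb R^d$, let $Z(u;r,t,a)$ be the set of $z$ such that

$$\operatorname{vol}_{d-1}\{x\in B(z,2r):x_i=z_i,\ |u(x)|\le t\}\ge a\qquad\text{for every }i=1,\dots,d.$$

Write $Z_r(u)=Z(u;r,r^p,r^{p\gamma})$. Three properties of these sets are needed.

First, if $\|u\|_p\lesssim1$, $r$ is small, and $S$ is disjoint from $Z_r(u)$, then

$$\int_S|u|^{-s}\lesssim\int_{S+B(0,2r)}(|u|+r^p)^{-s}.\tag{4.8}$$

To see this, split $S$ according to an index $i$ for which the defining inequality fails. In each hyperplane orthogonal to the $i$th axis, apply Lemma 4.5 at a maximal $r$-separated subset of that part of $S$. Then integrate over the hyperplanes.

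Second, if $E\subset Z(u;r,t,a)$ is connected, then

$$a\operatorname{diam}E\lesssim\operatorname{vol}\{x\in E+B(0,2r):|u(x)|\le t\}.\tag{4.9}$$

This follows from Fubini's theorem, since some coordinate projection of $E$ is an interval of length at least $d^{-1/2}\operatorname{diam}E$.

Third, volumes in a bounded semialgebraic family are definable in the structure $\mathbb R_{\mathrm{an},\exp}$ (Comte, Lion and Rolin, 2000), and this structure is o-minimal (van den Dries, Macintyre and Marker, 1994). So the sets $Z(P;r,t,a)$, with $\deg P\le m$, form a definable family. Their intersections with balls have at most $L$ connected components, where $L=L(d,m)$, and curve selection applies to sets defined from them.

*Step 1. Taylor polynomials are admissible.* Let $P$ be the Taylor polynomial of degree $m$ of some $g\in\mathscr G$ at a point of $B$, taken as the origin. Since $|g-P|\lesssim|x|^p$, for each fixed $C$ and small $r$,

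$$\operatorname{vol}\{|x|\le Cr:|P|\le Cr^p\}\lesssim r^{p\alpha},\qquad \int_{|x|\le Cr}(|P|+r^p)^{-s}\lesssim r^{p(\alpha-s)}.\tag{4.10}$$

Consider the definable set of $z\ne0$ which lie in $Z_r(P)$ for some $r\in[|z|/2,|z|]$. Suppose it accumulates at $0$. It then contains a path tending to $0$. For each small $R$, a piece of that path crosses the shell $R\le|z|\le2R$ and lies in $Z(P;2R,(2R)^p,(R/2)^{p\gamma})$. By (4.9) and (4.10), $R^{1+p\gamma}\lesssim R^{p\alpha}$. This contradicts (4.3).

So, for small $r$, the shell $r\le|z|\le2r$ misses $Z_r(P)$. Apply (4.8) to a cutoff of $P$. By (4.10), the integral of $|P|^{-s}$ over the shell is $O(r^{p(\alpha-s)})$. Using the first part of (4.10) on the ball of radius $2t^{1/p}$, it follows that, near $0$,

$$\operatorname{vol}\{|P|\le t\}\lesssim t^\alpha+t^s\sum_{\text{dyadic }r\ge t^{1/p}}r^{p(\alpha-s)}\lesssim t^\alpha .$$

*Step 2. A bound on each small ball.* By the Arzelà–Ascoli theorem and Fatou's lemma, $\mathscr G$ is compact for local $C^m$ convergence. So the polynomials in Step 1 form a compact set. Each has $e_{\mathbb C}(P)=e(P)\ge\alpha_m$, by Lemma 4.3.

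Fix $s'\in(s,\alpha_m)$. Lemma 4.4 and compactness bound $\int|P|^{-s'}$ on one fixed ball, uniformly over these polynomials. By Hölder's inequality, with $\nu=d(1-s/s')>0$,

$$\int_{|x|\le2r}|P|^{-s}\lesssim r^\nu .$$

Since $|g-P|\lesssim r^p$ on this ball, it follows that, uniformly over $g\in\mathscr G$, $z\in B$ and small $r$,

$$\int_{B(z,2r)}(|g|+r^p)^{-s}\lesssim r^\nu.\tag{4.11}$$

*Step 3. Counting the balls.* Let $r_k=2^{-k}$, fix a large $k_0$, and put

$$E_k=B\cap\bigcap_{j=k_0}^kZ_{r_j}(g).$$

Let $n_k$ be the least number of balls of radius $r_k$, centered in $B$, which cover $E_k$. Choose $\eta>0$ with $1+\eta<p(\alpha-\gamma)$.

Take one of these balls, $B(z,r)$ with $r=r_k$, and let $P$ be the Taylor polynomial of $g$ about $z$. For a constant $C$,

$$B(z,r)\cap Z_r(g)\subset B(z,r)\cap Z(P;r,Cr^p,r^{p\gamma}).$$

The right side has at most $L$ components. Within $B(z,3r)$, the set $\{|P|\le Cr^p\}$ has volume $O(r^{p\alpha})$. By (4.9), each component has diameter $O(r^{p(\alpha-\gamma)})$, which is at most $r^{1+\eta}$ if $k_0$ is large. Hence

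$$n_l\le Ln_k\qquad\text{for }k\le l\le(1+\eta)k .$$

The index $k$ is reached from $k_0$ in $O(\log k)$ such steps. Thus $n_k\lesssim k^{C'}$ for a constant $C'$, and $\bigcap_kE_k$ is null.

*Step 4. Summation.* By (4.8), the integral of $|g|^{-s}$ over $B\setminus E_{k_0}$ is bounded by a constant. The set $E_k\setminus E_{k+1}$ misses $Z_{r_{k+1}}(g)$. So (4.8), (4.11) and Step 3 give

$$\int_{E_k\setminus E_{k+1}}|g|^{-s}\lesssim n_kr_k^\nu\lesssim k^{C'}2^{-k\nu}.$$

These bounds are summable, uniformly over $\mathscr G$. Lemma 4.1 follows, and with it Theorem 1. ∎

## 5. Proof of Theorem 2.

The argument uses perturbations on small cubes, as in Marron (1983) and Assouad (1983). Such perturbations may violate iv) at levels below $\delta$. To repair this, a random constant of order $\delta$ is added to the posterior probability. This has the effect of a small change of prior, and is a local version of Marron's averaging.

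**LEMMA 5.1.** *Let $Q=Q_N$ be functions on a fixed ball $U$ about $0$, with $\|Q\|_p$ bounded on $U$. Suppose $\operatorname{vol}\{x\in U:|Q|\le t\}\lesssim t^\alpha$ for $t\ge\delta$. Then there is a fixed ball $U'$ about $0$ such that, for large $M$, all large $N$ and every rule,*

$$\sup_{\mathbf f\in\mathscr F_\alpha}\mathscr E(\hat\theta_N,\mathbf f)\gtrsim\delta\operatorname{vol}\{x\in U':|Q(x)|\le\delta\}.$$

**PROOF.** Choose a smooth $\varphi\ge0$, positive on $\mathscr C$, with compact support $D$ and $\int\varphi\le\min(\pi_1,\pi_2)/2$. Choose smooth densities $\varphi_1,\varphi_2$ whose compact supports are disjoint from $D$ and from each other.

Let $x_0$ be interior to $\mathscr C$, and put $u(x)=aQ(a(x-x_0))$. The constant $a\in(0,1)$ is taken so small that $a(D-x_0)$ lies in the interior of $U$ and $|u|\le1/4$ on $D$. Let $U'\subset a(\mathscr C-x_0)$.

Partition $\mathbb R^d$ into cubes of side $h$, and call the concentric cubes of side $h/2$ their cores. Let $S$ be the part of $\mathscr C\cap\{|u|\le\delta\}$ lying in cores. For some translate of the grid, $S$ has at least the fraction $2^{-d}$ of the volume of that set. Then

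$$\operatorname{vol}S\gtrsim\operatorname{vol}\{x\in U':|Q|\le\delta\}.$$

For each cube $l$ meeting $\mathscr C$, let $\psi_l$ be a rescaled copy of one smooth function with values in $[0,1]$, supported inside the cube and equal to 1 on its core. For $\xi\in[-1,1]$ and signs $\omega_l=\pm1$, define

$$v=u+\delta\Big(\xi+3\sum_l\omega_l\psi_l\Big),$$

$$\pi_1f_1=\tfrac12\varphi(1+v)+b_1\varphi_1,\qquad \pi_2f_2=\tfrac12\varphi(1-v)+b_2\varphi_2,$$

where $b_k$ makes $f_k$ integrate to 1. For large $N$, $|v|\le1/2$ on $D$ and $b_k\in[\pi_k/2,\pi_k]$. Since $\delta=h^p$, conditions i)–iii) hold for large $M$. The ratio $g/\bar f$ equals $v$ where $\varphi>0$, and equals $\pm1$ at all other points where $\bar f>0$.

Now let $\xi$ and the $\omega_l$ be independent and uniformly distributed. At a point of $S$ in cube $l$, $\omega_lv\ge\delta$, so the Bayes decision is determined by $\omega_l$. Reversing $\omega_l$ changes each density by a chi-square divergence $O(\delta^2h^d)$. The two laws of the training sample therefore have Kullback–Leibler divergence $O(N\delta^2h^d)=O(1)$.

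By the inequality of Bretagnolle and Huber (1979), any test between these laws has average error probability at least a constant $c_0>0$, which does not depend on $M$. Hence

$$T(\xi,\omega)=\int_SP_{\mathbf f}[\hat\theta_N(x)\ne\hat\theta_B(x)]\,dx$$

has mean at least $c_0\operatorname{vol}S$. Also $T\le\operatorname{vol}S$ and $\mathscr E(\hat\theta_N,\mathbf f)\ge\delta T$.

It remains to check iv). For $t\ge\delta$ it follows from $\{|v|\le t\}\subset\{|u|\le5t\}$. For $t<\delta$, fix $\omega$, and let $\mu$ be the image of Lebesgue measure on $D\cap\{|u|\le5\delta\}$ under the function $-u/\delta-3\sum\omega_l\psi_l$. Its total mass is $O(\delta^\alpha)$, and

$$\operatorname{vol}\{x\in D:|v|\le t\}=\mu[\xi-t/\delta,\ \xi+t/\delta].$$

Apply the Hardy–Littlewood maximal inequality to $\mu$. Outside a set of $\xi$ of probability at most $c_0/2$, the right side is

$$\lesssim\delta^\alpha(t/\delta)\le t^\alpha\qquad\text{for all }t<\delta\text{ simultaneously}.$$

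So, for large $M$, $\mathbf f\in\mathscr F_\alpha$ with probability at least $1-c_0/2$. The complementary event contributes at most $(c_0/2)\operatorname{vol}S$ to the mean of $T$. Some member of $\mathscr F_\alpha$ therefore has $T\ge(c_0/2)\operatorname{vol}S$. ∎

To obtain Theorem 2, choose $Q$ as follows. If $\alpha^*=1$, take $Q=x_1$. If $\alpha<1$ and $\alpha\in I_d$, take $Q$ from (3.2) or (3.3), and use (3.1) or (3.4). Otherwise take an admissible polynomial with $e(Q)=\alpha^*<1$, which exists by Section 4, and use fact (a).

In each case the hypotheses of Lemma 5.1 hold on a small ball, and $\operatorname{vol}\{x\in U':|Q|\le\delta\}\gtrsim\delta^{\alpha^*}$. ∎

## 6. Proof of Theorem 3.

For $d\ge4$, the assertion is immediate from (2.1). For $d=1$, it follows from $\alpha^*=1/\lfloor1/\alpha\rfloor$ off $I_1$.

Two results on complex thresholds are needed for the remaining cases. In two variables, every value of $e_{\mathbb C}$ in $(1/2,1]$ has the form $1/2+1/k$ for an integer $k\ge2$ (Kuwata, 1999; see Kollár, 2008, formula (3.2)). In three variables, $e_{\mathbb C}$ takes no value in $(41/42,1)$ (Kollár, 1994; see Kollár, 2008, paragraph 9). By Lemma 4.3, both statements hold for $e$.

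If $\alpha>\tau_d$, then $\alpha\notin I_d$, and every admissible polynomial has $e(P)=1$. Hence $\alpha^*=1$.

If $\alpha\le\tau_d$ and $\alpha\in I_d$, then $\alpha^*=\alpha<1$. If $\alpha\le\tau_d$ and $\alpha\notin I_d$, then $\alpha\le5/6$ when $d=2$, and $\alpha\le41/42$ when $d=3$. By (3.1), the polynomials

$$x_1^2+x_2^3\qquad\text{and}\qquad x_1^2+x_2^3+x_3^7$$

are admissible in the respective cases, with thresholds $5/6$ and $41/42$. So again $\alpha^*<1$.

Finally, let $d=2$ and $\alpha>1/2+1/p$. The least number of the form $1/2+1/k$ which is at least $\alpha$ has $k=\lfloor(\alpha-1/2)^{-1}\rfloor$. It is the threshold of the admissible polynomial $x_1^2+x_2^k$ when $k\ge3$, and of $x_1$ when $k=2$. ∎
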